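\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fb}{\overline{f}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\U}{\mathcal{U}}

\title{Reinforcement Learning from Human Feedback with Small Batches:\\ Horizon-Free Algorithm and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic reinforcement learning from human feedback (RLHF) in which an evaluator reports which of two batches of trajectories has the higher average reward. We ask how large the batches must be for the optimal policy to be learnable at all. Existing guarantees use order $D^2/\Delta^2$ trajectories per batch, where $D$ is the reward range and $\Delta$ is the value gap. We show that the answer is $\Theta((G/\Delta)^{1/2})$, where $G\le D$ bounds the effect of a single step on the reward. For cumulative rewards over $H$ steps, this replaces $H^2/\Delta^2$ by $\Delta^{-1/2}$, with no dependence on the horizon. If the evaluator is noisy, with an unknown link function whose slope is bounded below, the answer drops to $\Theta((G/\Delta)^{1/4})$. Our algorithm, $\mathsf{VAD}$, attains both thresholds with $\tO(D^2/\Delta^2)$ rollouts per duel.\footnote{$\tO(\cdot)$ hides polylogarithmic factors in the problem parameters, including $1/\delta$. Constants are not optimized.} At every batch size above the threshold, its number of queries per duel is optimal up to logarithmic factors and an additive $H$. For cumulative and discounted rewards, the same batch sizes, with $\varepsilon$ in place of $\Delta$, give an $\varepsilon$-optimal policy in polynomial time without any gap assumption.
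\end{abstract}

\section{Introduction}
RLHF trains an agent from comparisons between trajectories \citep{christiano2017}. When the link between reward differences and preference probabilities is known and invertible, comparisons of single trajectories reveal the reward differences \citep{wang2023}. Otherwise they can be misleading: an action with a rare, large reward may lose most of its duels and still be optimal. \citet{zhang2024} addressed this by letting the evaluator compare the \emph{average} rewards of two batches. With $M$ of order $D^2/\Delta^2$ rollouts per batch, the optimal action is a Condorcet winner, and their algorithm $\mathsf{BSAD}$ finds it. Batched feedback has since been used for unknown link functions, with a similar bound \citep{zhang2025}, and for federated RLHF \citep{wang2026}.

\textbf{Cost of Large Batches:} More queries can be obtained by hiring more evaluators, but each batch has to be absorbed by one of them. With $100$ steps, rewards in $[0,1]$ and a gap of $0.1$, the quantity $D^2/\Delta^2$ is one million. The oracle of \citet{zhang2024}, however, offers two freedoms that $\mathsf{BSAD}$ does not use. The two batches may have \emph{different sizes}, and they may contain partial trajectories of \emph{different lengths}. What is the smallest batch size with which this oracle can identify the optimal policy?

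\begin{table}[t]
\centering\small
\renewcommand\arraystretch{1.25}
\begin{tabular}{lllc}
\toprule
Work & Link function & Batch size & Cumulative rewards\\
\midrule
\citet{zhang2024} & $0$-$1$ & $\mathcal{O}(D^2/\Delta^2)$ & $\mathcal{O}(H^2/\Delta^2)$\\
\citet{zhang2025} & unknown, smooth, increasing & $\tO(D^2/\Delta^2)$ & $\tO(H^2/\Delta^2)$\\
\citet{bhatia2021} & $0$-$1$ with flips & $\Theta(D/\Delta)$ & one step only\\
\midrule
$\mathsf{VAD}$ (ours) & $0$-$1$, or unknown in $\U_2$ & $\Theta((G/\Delta)^{1/2})$ & $\Theta(\Delta^{-1/2})$\\
$\mathsf{VAD}$ (ours) & unknown in $\U_4$ & $\Theta((G/\Delta)^{1/4})$ & $\Theta(\Delta^{-1/4})$\\
\bottomrule
\end{tabular}
\caption{Batch size for resolving a value difference $\Delta\le G$. Here $G$ is the increment bound (Def.~\ref{def:G}), and $\U_2,\U_4$ are classes of link functions (Def.~\ref{def:link}). The first three rows compare batches of equal size. The last column has rewards in $[0,1]$ at each of $H$ steps.}
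\label{tab:comp}
\end{table}

\textbf{Contributions:} We determine this batch size up to an absolute constant.
\begin{enumerate}
\item For the $0$-$1$ link of \citet{zhang2024}, it is $\Theta((G/\Delta)^{1/2})$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Unequal sizes give the square root, and unequal lengths replace $D$ by $G$. Both freedoms are necessary.
\item For an unknown link with slope bounded below, it is $\Theta((G/\Delta)^{1/4})$. A noisy evaluator therefore needs smaller batches than a noiseless one, even though the noise law is unknown.
\item Our algorithm, \emph{Vernier Action Dueling} ($\mathsf{VAD}$), uses a nearly optimal number of queries per duel at every batch size above the threshold (Theorem~\ref{thm:queries}).
\item For cumulative and discounted rewards we remove the gap assumption, keeping the batch size horizon-free and the running time polynomial (Theorem~\ref{thm:gapfree}).
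\end{enumerate}

\textbf{Comparison to \citet{bhatia2021}:} This is the closest earlier study of what comparisons of bounded size can reveal. Its evaluator compares the total utilities of two decision vectors on the same $M$ contexts, and the minimax excess risk is $\Theta(1/M)$. Our work differs in three ways: (i) averages over unequal batches achieve errors $M^{-2}$ and $M^{-4}$, below that limit; (ii) our problem is sequential, and the error scales with the reward of one step instead of a whole trajectory; and (iii) they estimate a utility for each sampled point, whereas with a $0$-$1$ link we use $\tO(1)$ queries per $M$ samples, plus $\tO(H)$. Tab.~\ref{tab:comp} lists the bounds, and Appendix~\ref{app:related} discusses other work and the techniques we borrow.

\section{Preliminaries}

\textbf{Episodic MDP:} There are $H$ steps, at most $S$ states per step and at most $A$ actions per state. The initial distribution and the kernels $P_h$ are unknown. An episode reveals a trajectory $\tau=\{(s_h,a_h)\}_{h=1}^H$ and no reward. We call $\tau_{h:H}$ a \emph{suffix}. Let $p_h(s)>0$ be the largest probability with which a policy visits $s$ at step $h$.

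\textbf{Trajectory Reward Model:} As in \citet{zhang2024}, an unknown function $f$ assigns a reward in $[0,D]$ to every partial or complete trajectory. Let $Q_h^\pi(s,a)$ be the mean of $f(\tau_{h:H})$ when $a$ is played at $(h,s)$ and $\pi$ is followed afterwards, and let $V_h^\pi(s)=Q_h^\pi(s,\pi_h(s))$. Sec.~\ref{sec:main} uses their assumption, with the gap made explicit.

\begin{assumption}\label{ass:opt}
One deterministic Markov policy $\pi^*$ maximizes $V_h^\pi(s)$ for every $(h,s)$, and $V_h^{\pi^*}(s)-Q_h^{\pi^*}(s,a)\ge\Delta>0$ whenever $a\ne\pi_h^*(s)$.
\end{assumption}

\begin{definition}[Increment Bound]\label{def:G}
A number $G$ is an increment bound if $f(\tau_{H:H})\le G$ and $|f(\tau_{h:H})-f(\tau_{h+1:H})|\le G$ for all $\tau$ and all $h<H$.
\end{definition}
This imposes no restriction, since $G=D$ is always valid. We may assume $G\le D\le HG$. A \emph{cumulative} reward adds up terms $r_h(s_h,a_h)\in[0,1]$ over the steps shown, and has $G=1$ and $D=H$.

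\textbf{Human Feedback:} A \emph{batch} is a nonempty multiset of at most $M$ trajectories, each of which is all or part of an observed trajectory. In particular, a trajectory may be repeated. Write $\fb(\mathcal D)$ for the average reward of a batch. Given $\mathcal D_0$ and $\mathcal D_1$, the evaluator prefers $\mathcal D_1$ with probability $u(\fb(\mathcal D_1)-\fb(\mathcal D_0))$, independently of the past. The link $u$ is fixed and unknown.

\begin{definition}[Link Classes]\label{def:link}
For $\kappa\in(0,\infty]$, the class $\U_2(\kappa)$ consists of the links with
\[
u(x)\ge\tfrac12+\min\{\kappa x,\tfrac14\},\qquad u(-x)\le\tfrac12-\min\{\kappa x,\tfrac14\}\qquad(0<x\le D).
\]
The class $\U_4(\kappa)$ consists of those that also satisfy $u(y)-u(x)\ge\kappa(y-x)$ for $-G\le x<y\le G$.
\end{definition}
The $0$-$1$ link lies in $\U_2(\infty)$. Every link allowed by \citet{zhang2025} lies in some $\U_2(\kappa)$. For $G=1$, the Bradley--Terry link lies in $\U_4(1/6)$. We write $q\in\{2,4\}$ for the subscript.

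\textbf{Problem Formulation:} The learner knows $G,D,\Delta,q$ and $\kappa$, and must output $\pi^*$ with probability at least $1-\delta$. We seek the least $M$ for which this is possible on every instance, and then the cost in episodes and queries.

\section{Main Results for Episodic MDPs}\label{sec:main}

Let $k$ be the largest power of two with $22k\le M$. A \emph{block} is a multiset of $2k$ suffixes, and we identify a single suffix with the block of $2k$ copies of it. The algorithm uses the evaluator only through the following tests.

\begin{definition}[Test]\label{def:test}
A test of a quantity $\Gamma$ with tolerance $\eta$ returns a sign $\sigma\in\{\pm1\}$, and is \emph{valid} if $\sigma\Gamma\ge-\eta$. A two-batch test has $\Gamma=\fb(B_0)-\fb(B_1)$ and takes a majority of repeated queries. A four-batch test, used only when $q=4$, has
\[
\Gamma=[\fb(B_0)-\fb(B_1)]-[\fb(B_3)-\fb(B_2)],
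\]
and compares how often $B_0$ beats $B_1$ with how often $B_3$ beats $B_2$. By convention, it is also valid if either bracket lies outside $[-G,G]$.
\end{definition}
Both signs are valid when $|\Gamma|\le\eta$. Otherwise Def.~\ref{def:link} gives a bias of at least $\min\{\kappa\eta,1/4\}$. By Hoeffding's inequality, a test is therefore valid with probability at least $1-\delta'$ if it uses
\begin{equation}\label{eq:cost}
\mathcal O\big((1+(\kappa\eta)^{-2})\log(2/\delta')\big)\ \text{queries.}
\end{equation}

\subsection{Algorithm for Episodic RLHF}

$\mathsf{VAD}$ (Alg.~\ref{alg:vad}) keeps the backward search of $\mathsf{BSAD}$ and changes how a duel is decided (Alg.~\ref{alg:duel}). Its main sub-routine, $\mathsf{Locate}$, receives a list of blocks. It selects a poor suffix $\tau^-$ and a good suffix $\tau^+$, and gives each block a position $z\in[0,1]$ between them. Appendix~\ref{app:locate} specifies it fully. The design has three parts.

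\begin{algorithm}[t]
\caption{$\mathsf{VAD}$ for episodic MDPs}\label{alg:vad}
\For{$h=H,\dots,1$ and each state $s$ of step $h$}{
 set $\hat\pi_h(s)$ to the first action\;
 \For{each remaining action $a$}{
  run $\mathsf{Duel}$ on $\hat\pi_h(s)$ and $a$ with confidence parameter $\delta/(2SAH)$, where an action is sampled by reaching $(h,s)$ (Lemma~\ref{lem:reach}), playing it, following $\hat\pi$, and recording $\tau_{h:H}$\;
  set $\hat\pi_h(s)$ to the winner\;
 }
}
\Return $\hat\pi$
\end{algorithm}

\begin{algorithm}[t]
\caption{$\mathsf{Duel}$: comparing two distributions over suffixes}\label{alg:duel}
\KwIn{samplers $0$ and $1$, gap $\Delta$, confidence parameter $\delta$. $\E_\ell$ denotes the average over the list $I_\ell$.}
$\eta\leftarrow\Delta/200$, \ $L\leftarrow\min\{\ell\ge0:2^\ell\eta\ge D/\sqrt k\}$\;
$\iota\leftarrow\log(8(2L+1)/\delta)$, \ $N_\ell\leftarrow4^\ell\lceil2\iota(L+1)^2\rceil$ for $0\le\ell\le L$\;
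\For{each sampler $i\in\{0,1\}$, keeping separate variables}{
 $I_L\leftarrow$ a list of $N_L$ blocks of fresh samples\;
 \For{$\ell=L,\dots,1$}{
  $(\tau_\ell^-,\tau_\ell^+,z_\ell)\leftarrow\mathsf{Locate}(I_\ell,2^\ell\eta)$\;
  $I_{\ell-1}\leftarrow N_{\ell-1}$ entries of $I_\ell$, drawn uniformly with replacement\;
  $b_\ell\leftarrow\E_\ell z_\ell-\E_{\ell-1}z_\ell$\;
 }
}
$(\tau^-,\tau^+,z)\leftarrow\mathsf{Locate}(I,\eta)$, where $I$ contains $I_0$ and all $\tau_\ell^\pm$ of both samplers\;
for each sampler $i$, $Z_i\leftarrow\E_0z+\sum_{\ell=1}^Lb_\ell\,(z(\tau_\ell^+)-z(\tau_\ell^-))$\;
\Return a sampler with the larger $Z_i$
\end{algorithm}

\textbf{Unequal Sizes as a Vernier:} Take three trajectories with rewards $0$, $x$ and $1$. A batch with one reward $1$ and ten rewards $x$ beats a batch with one reward $1$ and nine rewards $0$ exactly when
\[
\frac{1+10x}{11}>\frac1{10},\qquad\text{that is,}\qquad x>\frac1{100}.
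\]
Equal batches would need size $100$ to test this threshold. As on a vernier caliper, two scales with slightly different spacings resolve the difference of their spacings. A four-batch test combines four scales and has resolution of order $M^{-4}$.

\textbf{Suffixes as a Ruler:} Interpolating directly between $\tau^-$ and $\tau^+$ leaves an error of order $D/M^q$. Their suffixes form a chain whose neighboring rewards differ by at most $G$, and interpolating between neighbors leaves only $G/M^q$. The rewards along the chain are unknown, however, and measuring each from the previous one would accumulate errors over $H$ steps. We instead express each block as one half of an endpoint plus one half of an interpolation between two neighbors. We then treat those neighbors in the same way. An error at depth $j$ has weight $2^{-j}$, so the total does not depend on $H$.

\textbf{Multilevel Sampling:} Locating every block to accuracy $\Delta$ would multiply the number of blocks by the cost~\eqref{eq:cost} of a fine test. $\mathsf{Duel}$ locates many blocks coarsely and few finely, which turns this product into a sum.

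\subsection{Theoretical Results}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:opt} hold, let $u\in\U_q(\kappa)$, and let $M\ge800(1+G/\Delta)^{1/q}$. With probability at least $1-\delta$, $\mathsf{VAD}$ returns $\pi^*$ within
\[
K=\tO\Bigg(\sum_{h,s}\bigg[\frac{A(M+D^2/\Delta^2)}{p_h(s)}+\frac{H^5SA}{p_h(s)^2}\bigg]\Bigg)
\]
episodes. It runs at most $SAH$ duels, and the number of queries in each is
\[
\tO\left(\frac{D^2}{M\Delta^2}+\frac1{\kappa^2\Delta^2}+H\right).
\]
\end{theorem}

\textbf{Proof Roadmap:} The theorem rests on three lemmas, proved in Appendix~\ref{app:proofs}. The first is the vernier. It measures a whole block at once, which gives the factor $1/M$ in the query bound.

\begin{lemma}\label{lem:vernier}
Let $k\ge4$. Let $X$ be a block and $Y,Y'$ be pairs of suffixes, with average rewards $x,y,y'$. For each $\theta\in[0,1]$ one can form batches $B_0,\dots,B_{q-1}$ of size at most $22k$ from copies of $X,Y,Y'$, without knowing $f$, such that $\Gamma=\sum_{i<q}(-1)^i\fb(B_i)$ satisfies
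\[
\big|8\Gamma-\big(x-(1-\theta)y-\theta y'\big)\big|\le|y'-y|\,k^{-q}.
\]
\end{lemma}

The second combines these local measurements into one common scale.

\begin{lemma}\label{lem:locate}
Let $k\ge4$ and $\eta\ge Gk^{-q}$. On blocks $X_1,\dots,X_n$, $\mathsf{Locate}$ uses $\tO(H+n+n(\kappa\eta)^{-2})$ queries and returns suffixes $\tau^\pm$ and numbers $z(X_i)\in[0,1]$. If its tests are valid, then $R=f(\tau^+)-f(\tau^-)\ge-2\eta$ and
\[
|\fb(X_i)-f(\tau^-)-z(X_i)R|\le17\eta\qquad\text{for all }i.
\]
\end{lemma}

The third passes from blocks to expectations.

\begin{lemma}\label{lem:duel}
Let $u$ and $M$ be as in Theorem~\ref{thm:upper}. $\mathsf{Duel}$ draws $\tO(M+D^2/\Delta^2)$ samples and meets the query bound of that theorem. If the two mean rewards differ by at least $\Delta$, it returns the better sampler with probability at least $1-\delta$.
\end{lemma}

\textbf{Optimality of the Batch Size:} Below the threshold, no number of episodes or queries helps.

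\begin{theorem}\label{thm:lower}
Let $H\ge2$ and $M<(G/(6\Delta))^{1/q}$. For $q=2$, let the link be $0$-$1$. For $q=4$, let it be an unknown member of $\U_4(\kappa)$, where $\kappa\le1/(6G)$. Then every algorithm fails with probability at least $1/2$ on some instance with $S=3$ and $A=2$ that satisfies Assumption~\ref{ass:opt}.

For the $0$-$1$ link, the same conclusion holds (a) for $M<G/(6\Delta)$, if the two batches of each query must have equal sizes, and (b) for $M<(D/(12\Delta))^{1/2}$, if all trajectories in a query must cover the same steps.
\end{theorem}
For $\Delta\le G$, the least sufficient batch size is thus $\Theta((G/\Delta)^{1/q})$. Parts (a) and (b) show that neither freedom of the oracle can be dropped.

\textbf{Optimality of the Number of Queries:} The first two terms of the query bound are also necessary.

\begin{theorem}\label{thm:queries}
Let $H\ge2$, $\Delta\le D/16$, $S\ge1+2D^2/\Delta^2$ and $\U_q(\kappa)\ne\emptyset$. Consider the instances satisfying Assumption~\ref{ass:opt} in which one state has two actions and all others have one. An algorithm that succeeds with probability at least $3/4$ on all of them, for all links in $\U_q(\kappa)$, makes
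\[
\Omega\left(\frac{D^2}{M\Delta^2}+\frac1{\kappa^2\Delta^2}\right)
\]
queries in the worst case, regardless of the number of episodes.
\end{theorem}

\textbf{Connection to $\mathsf{BSAD}$:} Let $p=\min_{h,s}p_h(s)$. In terms of $\Delta$ and $p$, \citet{zhang2024} obtain $\tO(SA^3H^3D^2/(\Delta^2p^2))$ episodes. At its smallest batch size, $\mathsf{VAD}$ uses $\tO(SAHD^2/(\Delta^2p))$ episodes, plus an exploration term $\tO(H^6S^2A/p^2)$. Small batches therefore cost nothing in the leading term. Unlike $\mathsf{BSAD}$, our algorithm does not adapt to the gaps of individual states. Both guarantees need a lower bound on the gap to set $M$.

\section{Generalization to Gap-Free and Discounted MDPs}\label{sec:gapfree}

We now take cumulative rewards, drop Assumption~\ref{ass:opt}, and seek a possibly randomized policy whose expected reward is within $\varepsilon$ of the optimum. The standard analysis of backward search needs accuracy $\varepsilon/H$ in each duel, which would put the horizon back into the batch size. We avoid this by fitting a reward vector that is accurate on all relevant trajectories simultaneously.

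In this section a query may contain \emph{stitched} suffixes, in which every transition has been observed, though not necessarily in the same episode. These are suffixes of feasible trajectories. The proof of Theorem~\ref{thm:lower} covers such queries.

\begin{theorem}\label{thm:gapfree}
Let the reward be cumulative, $u\in\U_q(\kappa)$, $\varepsilon\in(0,1]$ and $M\ge800(1+1/\varepsilon)^{1/q}$. An $\varepsilon$-optimal policy can be found with probability at least $1-\delta$, using episodes, queries and time polynomial in $S,A,H,1/\varepsilon,1/\kappa$ and $\log(1/\delta)$.
\end{theorem}
The order of $M$ is optimal: for $\Delta=3\varepsilon$, no policy is $\varepsilon$-optimal in both instances used to prove Theorem~\ref{thm:lower}.

Consider next a discounted MDP that can be restarted, with an evaluator who adds up $\gamma^{h-1}r(s_h,a_h)$ over the steps shown, where $r\in[0,1]$. Truncating at $H=\lceil(1-\gamma)^{-1}\log\frac1{\varepsilon(1-\gamma)}\rceil$ loses at most $\gamma^H/(1-\gamma)\le\varepsilon$. Theorem~\ref{thm:gapfree} then gives a $2\varepsilon$-optimal nonstationary policy with batch size $\mathcal O(\varepsilon^{-1/q})$, independent of $\gamma$.

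\section{Conclusion}
The batch size needed for RLHF with comparisons of averages is $\Theta((G/\Delta)^{1/2})$ for a noiseless evaluator and $\Theta((G/\Delta)^{1/4})$ for an unknown link with slope bounded below. These results concern the oracle model: they rely on consistent averaging across sizes, lengths and repetitions, which we have not tested on people. Our lower bound for $q=4$ uses piecewise linear links, and we leave open the threshold for links known to be smoother.

\appendix

\section{Related Work}\label{app:related}

\textbf{Preference-Based RL:} Backward dueling, with synthetic rewards used to reach each state, goes back to \citet{xu2020}, who assume that preferences agree with values. \citet{zhang2024} obtain this agreement by batching. \citet[Proposition 1]{zhang2025} bound the value difference that batches of size $M$ may fail to distinguish by $\tO(H/\sqrt M)$. Both of these batch analyses concern independent rollouts in batches of equal size.

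\textbf{Cardinal Values from Ordinal Data:} Placing an outcome between a worst and a best one by comparison with mixtures is the standard gamble of \citet{vnm1947}. Bounded batches allow only some mixtures, which causes the error studied by \citet{bhatia2021} and here. In ordinal embedding, triplet comparisons determine points on a line up to the largest gap times a logarithm, by a dyadic argument \citep{ellenberg2019}. Our ruler also exploits small gaps, but its recursion always keeps one endpoint and loses no logarithm. The sampling schedule of $\mathsf{Duel}$ adapts multilevel Monte Carlo \citep{giles2008}.

\textbf{Learning Additive Functions:} Comparison queries are known to be powerful for linear classification and combinatorial optimization \citep{kane2017,cohen2025}. The latter work also uses differences of sets with equal weight. These methods recover signs, orders or optimizers, whereas expected rewards require cardinal information. Approximate values alone do not give a uniform fit: polynomially many value queries of accuracy $\varepsilon$ cannot recover an additive function on $\{0,1\}^n$ to within $o(\varepsilon\sqrt{n/\log n})$ \citep{chierichetti2015}. Theorem~\ref{thm:gapfree} combines values with comparisons, using the perceptron argument \citep{novikoff1962} and barycentric spanners \citep{awerbuch2008}.

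\section{Proofs of Results for $\mathsf{VAD}$ in Episodic MDPs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:vernier}}
Let $n_i=8k+4i$. The finite differences of $1/n_i$ are, by induction on $j$,
\[
\rho_j:=\sum_{i=0}^j(-1)^i\binom ji\frac1{n_i}=\frac{j!\,4^j}{n_0n_1\cdots n_j}.
\]
We expand $t_0=(1/2-\theta)/8$ greedily in these units. For $j=0,\dots,q-1$, let $c_j$ be an integer nearest to $t_j/\rho_j$ and put $t_{j+1}=t_j-c_j\rho_j$, so that $|t_{j+1}|\le\rho_j/2$. Since $k$ is even, $|c_0|\le k/2$. For $j\ge1$,
\[
|c_j|\le\frac{\rho_{j-1}}{2\rho_j}+\frac12=\frac{n_j}{8j}+\frac12=\frac kj+1.
\]
Set $e_i=\sum_{j=i}^{q-1}\binom jic_j$. Then
\begin{equation}\label{eq:digits}
\sum_{i<q}(-1)^i\frac{e_i}{n_i}=\sum_{j<q}c_j\rho_j=t_0-t_q.
\end{equation}
As $q\le4\le k$, we have $|e_0|\le7k/3+3\le7k/2$, and $|e_i|\le3k+6\le n_i/2$ for $i\ge1$. The following multiplicities are therefore nonnegative integers:
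\[
B_0=X+(7k/2-e_0)Y+(7k/2+e_0)Y',\qquad B_i=(n_i/2-e_i)Y+(n_i/2+e_i)Y'\quad(i\ge1).
\]
Batch $B_i$ has $2n_i\le16k+24\le22k$ elements. With $\bar y=(y+y')/2$,
\[
\fb(B_0)=\bar y+\frac{x-\bar y}8+\frac{e_0}{n_0}(y'-y),\qquad \fb(B_i)=\bar y+\frac{e_i}{n_i}(y'-y)\quad(i\ge1).
\]
The leading terms $\bar y$ cancel in $\Gamma$ because $q$ is even. By~\eqref{eq:digits},
\[
8\Gamma=x-\bar y+8(t_0-t_q)(y'-y)=x-(1-\theta)y-\theta y'-8t_q(y'-y).
\]
Finally, $8|t_q|\le4\rho_{q-1}\le k^{-q}$, since $\rho_1\le1/(16k^2)$ and $\rho_3\le3/(32k^4)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:locate}}\label{app:locate}

Given suffixes $\tau^-$ and $\tau^+$, define \emph{marks} $v_0=\tau^-,v_1,\dots,v_m=\tau^+$ as follows. Delete the steps of $\tau^-$ from the front until one remains, move to the last step of $\tau^+$, and restore the steps of $\tau^+$ one at a time. There are at most $2H$ marks, and $|f(v_{j+1})-f(v_j)|\le G$ by Def.~\ref{def:G}. Call a block \emph{$\eta$-inside} if its average reward lies in $[f(\tau^-)-\eta,f(\tau^+)+\eta]$. We use the following step, which is proved afterwards.

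\begin{lemma}\label{lem:split}
Let $k\ge4$ and $\eta\ge Gk^{-q}$. There is a procedure $\mathsf{Split}(X,\eta)$ that makes $\tO(1)$ tests with tolerance at least $\eta/8$, and returns an endpoint $\tau^\circ\in\{\tau^-,\tau^+\}$, marks $v,v'$ and $\theta\in[0,1]$. If the tests are valid, $f(\tau^-)\le f(\tau^+)$ and $X$ is $\eta$-inside, then $v,v'$ are $\eta$-inside and
\[
\Big|\fb(X)-\tfrac12f(\tau^\circ)-\tfrac{1-\theta}2f(v)-\tfrac\theta2f(v')\Big|\le4\eta.
\]
\end{lemma}

\textbf{Choosing the Endpoints:} Let $\Lambda=\lceil\log_2n\rceil+\log_2(2k)$, and use two-batch tests with tolerance $\eta/\Lambda$. Run a knockout tournament on the blocks. Then repeatedly cut the winner into two equal halves and keep the winning half, until one suffix $\tau^+$ remains. In each of these $\Lambda$ rounds, the best surviving average falls by at most $\eta/\Lambda$. Hence $f(\tau^+)\ge\max_i\fb(X_i)-\eta$. Choose $\tau^-$ symmetrically. Every $X_i$ is then $\eta$-inside, which implies $R\ge-2\eta$.

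\textbf{Computing the Positions:} Let $J=\lceil\log_2(1+D/\eta)\rceil$ and $\eta_j=(3/2)^j\eta$, and let $\mathcal V_0$ be the input list. For $j=0,\dots,J-1$, run $\mathsf{Split}(X,\eta_j)$ on every $X\in\mathcal V_j$, and let $\mathcal V_{j+1}$ be the set of distinct marks returned. Put $z^{(J)}=0$ on $\mathcal V_J$. Working backwards, use the output for $X\in\mathcal V_j$ to define
\[
z^{(j)}(X)=\tfrac12\mathbf 1\{\tau^\circ=\tau^+\}+\tfrac{1-\theta}2z^{(j+1)}(v)+\tfrac\theta2z^{(j+1)}(v')\in[0,1].
\]
$\mathsf{Locate}$ returns $z=z^{(0)}$.

\textbf{Accuracy:} If $R<0$, then $f(\tau^-)+z(X_i)R$ lies in $[f(\tau^+),f(\tau^-)]$. Since $X_i$ is $\eta$-inside, this number is within $\eta$ of $\fb(X_i)$.

Suppose $R\ge0$. By induction, every element of $\mathcal V_j$ is $\eta_j$-inside, so Lemma~\ref{lem:split} applies to every call. Let
\[
E_j=\max_{X\in\mathcal V_j}|\fb(X)-f(\tau^-)-z^{(j)}(X)R|.
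\]
Then $E_J\le D$ and $E_j\le4\eta_j+E_{j+1}/2$. Therefore
\[
E_0\le4\eta\sum_{j\ge0}(3/4)^j+2^{-J}D\le17\eta.
\]

\textbf{Number of Queries:} The endpoints take $\tO(n)$ tests with tolerance $\eta/\Lambda$. For $j\ge1$ we have $|\mathcal V_j|\le\min\{2H,2^jn\}$. By~\eqref{eq:cost}, the calls to $\mathsf{Split}$ cost $\tO(1)$ times
\[
\sum_{j<J}|\mathcal V_j|\big(1+(\kappa\eta_j)^{-2}\big)\le n+2HJ+\frac n{\kappa^2\eta^2}\sum_{j\ge0}(8/9)^j.
\]
These counts hold whether or not the tests are valid. \hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:split}}
Write $x=\fb(X)$. The procedure has three stages, which we analyze under the hypotheses of the lemma.

\textbf{Clipping:} A mark may have reward outside $[f(\tau^-),f(\tau^+)]$. Put $\tilde v_0=\tau^-$ and $\tilde v_m=\tau^+$. Compute any other $\tilde v_j$ only when this call first needs it, using tests with tolerance $\eta$. If the test of $f(v_j)-f(\tau^-)$ is negative, put $\tilde v_j=\tau^-$. Otherwise, if the test of $f(v_j)-f(\tau^+)$ is positive, put $\tilde v_j=\tau^+$. Otherwise put $\tilde v_j=v_j$.

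In each case, $f(\tilde v_j)$ is within $\eta$ of the projection of $f(v_j)$ onto $[f(\tau^-),f(\tau^+)]$. Thus $\tilde v_j$ is $\eta$-inside. Projection is $1$-Lipschitz, so neighboring clipped marks differ in reward by at most $G+2\eta$.

\textbf{Coarse Search:} For $0\le j\le m$, define the pairs $Y_j=\{\tau^-,\tilde v_j\}$ and $Y_{m+j}=\{\tau^+,\tilde v_j\}$. The two definitions of $Y_m$ agree. Bisect on $\{0,\dots,2m\}$ by testing $x-\fb(Y_j)$ with tolerance $\eta$. A positive answer makes $j$ the lower index, and a negative answer makes it the upper index.

The lower pair always has average at most $x+\eta$, and the upper pair has average at least $x-\eta$. This holds initially because $X$ is $\eta$-inside, and it does not require the averages to be monotone. The search ends with adjacent pairs $Y=\{\tau^\circ,v\}$ and $Y'=\{\tau^\circ,v'\}$, whose averages satisfy
\[
y-\eta\le x\le y'+\eta,\qquad|y'-y|\le G/2+\eta.
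\]
Hence $\{x,y,y'\}$ has diameter at most $G/2+2\eta$. Put $y_\theta=(1-\theta)y+\theta y'$. It remains to find $\theta$ with $|x-y_\theta|\le4\eta$.

\textbf{Fine Search:} If $\eta>G/4$, return $\theta=0$. Otherwise the diameter is at most $G$. Any two batches built from $X,Y,Y'$ then differ in average by at most $G$, so the convention in Def.~\ref{def:test} is not invoked.

Bisect on $\theta\in[0,1]$ by testing the quantity $\Gamma$ of Lemma~\ref{lem:vernier} with tolerance $\eta/8$. We have $|8\Gamma-(x-y_\theta)|\le Gk^{-q}\le\eta$. A positive answer thus implies $y_\theta\le x+2\eta$, and we make $\theta$ the lower end. A negative answer implies $y_\theta\ge x-2\eta$, and we make $\theta$ the upper end. After $\lceil\log_2(G/\eta)\rceil$ tests, the values of $y_\theta$ at the two ends differ by at most $\eta$. Return the lower end, for which $|x-y_\theta|\le3\eta$. \hfill$\square$

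\subsection{Proof of Lemma~\ref{lem:duel}}
Since $k>M/44$, the condition on $M$ gives
\begin{equation}\label{eq:k}
k>18,\qquad k^q\ge324\,G/\Delta.
\end{equation}
So $\eta=\Delta/200\ge Gk^{-q}$, and Lemma~\ref{lem:locate} applies to every call.

\textbf{Cost:} The choice of $L$ gives $4^L\le\max\{1,4D^2/(k\eta^2)\}$. Hence $N_L=\tO(1+D^2/(M\Delta^2))$, and each sampler supplies $2kN_L=\tO(M+D^2/\Delta^2)$ samples. The number of queries at level $\ell$ is
\[
\tO\big(H+N_\ell+N_\ell(\kappa2^\ell\eta)^{-2}\big)\le\tO\big(H+N_L+(\kappa\Delta)^{-2}\big).
\]
The last call has $2N_0+4L=\tO(1)$ blocks and obeys the same bound. The total number of tests has a deterministic polynomial bound. We can therefore choose $\delta'$ in~\eqref{eq:cost}, at logarithmic cost, so that all tests are valid with probability at least $1-\delta/2$.

\textbf{Correctness:} Fix one sampler, with mean reward $\mu$. Let $R_\ell=f(\tau_\ell^+)-f(\tau_\ell^-)$, and define $g_\ell=\fb-f(\tau_\ell^-)-z_\ell R_\ell$ on the entries of $I_\ell$. If the tests are valid, then $|g_\ell|\le17\cdot2^\ell\eta$.

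The functions $z_\ell,g_\ell$ and the validity of these tests are determined before $I_{\ell-1}$ is drawn. We apply Hoeffding's inequality conditionally, using $\sqrt{\iota/(2N_{\ell-1})}\le2^{-\ell}/(L+1)$. This gives
\begin{equation}\label{eq:levels}
|b_\ell|\le\frac{2^{-\ell}}{L+1},\qquad|(\E_\ell-\E_{\ell-1})g_\ell|\le\frac{34\eta}{L+1}.
\end{equation}
Applied to the $2kN_L$ original samples, it gives $|\mu-\E_L\fb|\le D\sqrt{\iota/(4kN_L)}\le\eta$. Each of these $2L+1$ bounds fails with probability at most $2e^{-\iota}$. Over both samplers, the total is at most $\delta/2$.

Assume that all bounds hold and all tests are valid. Telescoping gives
\[
\E_L\fb=\E_0\fb+\sum_{\ell=1}^L\big[b_\ell R_\ell+(\E_\ell-\E_{\ell-1})g_\ell\big],
\qquad\text{so}\qquad
\Big|\mu-\E_0\fb-\sum_\ell b_\ell R_\ell\Big|\le35\eta.
\]
Let $R=f(\tau^+)-f(\tau^-)$ refer to the last call. Lemma~\ref{lem:locate} gives
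\[
|\E_0\fb-f(\tau^-)-R\,\E_0z|\le17\eta,\qquad|R_\ell-R(z(\tau_\ell^+)-z(\tau_\ell^-))|\le34\eta.
\]
By~\eqref{eq:levels}, $\sum_\ell|b_\ell|\le1$. Thus each sampler has $Z_i\in[-1,2]$ and $|\mu_i-f(\tau^-)-Z_iR|\le86\eta$. Subtracting,
\[
|\mu_1-\mu_0-(Z_1-Z_0)R|\le172\eta.
\]
Suppose $|\mu_1-\mu_0|\ge\Delta=200\eta$. If $-2\eta\le R\le0$, the last display gives $|\mu_1-\mu_0|\le178\eta$, a contradiction. So $R>0$, and $Z_1-Z_0$ has the sign of $\mu_1-\mu_0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}
We use \citet[Theorem 1]{jin2018}: for observed rewards in $[0,1]$ per step, Q-learning with Hoeffding bonuses has regret $\mathcal O(\sqrt{H^5SAK\log(SAHK/\delta)})$ over $K$ episodes, with probability at least $1-\delta$.

\begin{lemma}\label{lem:reach}
With probability at least $1-\delta$, a learner that does not know $p_h(s)$ can visit $(h,s)$ at least $N$ times within $\tO(N/p_h(s)+H^5SA/p_h(s)^2)$ episodes. The actions from step $h$ onwards may be chosen freely.
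\end{lemma}
To prove it, run Q-learning on the first $h$ steps with the single reward $\mathbf 1\{s_h=s\}$. This reward does not depend on the actions from step $h$ onwards, and the optimal expected reward is $p_h(s)$. By the regret bound and Azuma's inequality, $K$ episodes yield at least $Kp_h(s)-\tO(\sqrt{H^5SAK})$ visits. This is at least $N$ once $K$ has the stated order. Restarting with $K=1,2,4,\dots$ proves the lemma.

Now suppose $\hat\pi=\pi^*$ at all steps after $h$. By the Markov property, the suffixes collected for action $a$ at $(h,s)$ are independent and identically distributed, with mean reward $Q_h^{\pi^*}(s,a)$. By Assumption~\ref{ass:opt} and Lemma~\ref{lem:duel}, $\pi_h^*(s)$ loses a given duel with probability at most $\delta/(2SAH)$. If it loses none, it is selected, whatever happens in the other duels. Backward induction and a union bound give $\hat\pi=\pi^*$ with probability at least $1-\delta/2$.

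Each $(h,s)$ needs $\tO(A(M+D^2/\Delta^2))$ visits. Lemma~\ref{lem:reach}, with failure probability $\delta/(2SH)$, gives the bound on $K$. The query bound is that of Lemma~\ref{lem:duel}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
We use a lottery against a sure reward, as in \citet[Fig.~1]{zhang2024}. There is one initial state. Action $a_1$ leads to a good state with probability $2\Delta/G$, and to a bad state otherwise. Action $a_2$ leads to a middle state. These three states are absorbing and have one action. The reward is additive and is paid only at step $H$. In instance $\nu\in\{1,3\}$, the good, bad and middle states pay $G$, $0$ and $\nu\Delta$.

The instances have the same transitions, gap $\Delta$ and different optimal actions. It suffices to show that every query has the same answer distribution in both, since the output then has the same law. The difference of the averages in any query has the form
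\[
G\alpha+\nu\Delta\beta,\qquad|\beta|\le1,\qquad\alpha\in\mathcal F:=\Big\{\frac im-\frac j{m'}:1\le m,m'\le M,\ 0\le i\le m,\ 0\le j\le m'\Big\},
\]
where $\alpha$ and $\beta$ do not depend on $\nu$.

\textbf{Case $q=2$:} If $\alpha\ne0$, then $|G\alpha|\ge G/M^2>3\Delta$, so the difference has the sign of $\alpha$. If $\alpha=0$, it has the sign of $\beta$. Neither depends on $\nu$.

\textbf{Case $q=4$:} The set $G\mathcal F$ is symmetric and contains $0$ and $\pm G$. Its distinct points are at least $G/M^4>6\Delta$ apart. Define
\[
\phi(G\alpha+3\Delta\beta)=G\alpha+\Delta\beta\qquad(\alpha\in\mathcal F,\ |\beta|\le1).
\]
Interpolate linearly between these disjoint intervals, and continue with slope $1$ beyond the outermost ones. Then $\phi$ is odd, has slope at least $1/3$, and maps $[-G,G]$ onto itself.

Give instance $1$ the link $u_1(x)=1/2+3\kappa x$, clipped to $[0,1]$. Give instance $3$ the link $u_3=u_1\circ\phi$. Since $3\kappa G\le1/2$, both lie in $\U_4(\kappa)$. For every query, $u_3(G\alpha+3\Delta\beta)=u_1(G\alpha+\Delta\beta)$.

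\textbf{Restricted Queries:} In (a), every nonzero $\alpha$ has $|\alpha|\ge1/M$, and the argument for $q=2$ applies.

For (b), put $D'=D(H-1)/H\ge D/2$. Replace $G$ by $D'$ in the construction, and spread each payment evenly over steps $2,\dots,H$. A step then pays at most $D/H\le G$. If all trajectories in a query cover the same fraction $\lambda$ of the paying steps, the difference is $\lambda(D'\alpha+\nu\Delta\beta)$. Its sign does not depend on $\nu$, because $D'/M^2>3\Delta$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:queries}}
Let the algorithm make at most $N$ queries. Both constructions have one initial state, followed by absorbing states whose payments are spread evenly over steps $2,\dots,H$. No total payment exceeds $D'=D(H-1)/H$, so the increment bound holds. We use the fact that Bernoulli laws with means $a,b\in[1/4,3/4]$ have KL divergence at most $\frac{16}3(a-b)^2$.

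\textbf{First Term:} Fix any link in the class. Action $a_2$ pays $D'/2$. Action $a_1$ leads to a uniformly random one of $S-1$ states, which pays $D'$ times a label in $\{0,1\}$. Draw the labels independently with mean $1/2+2\sigma\Delta/D'\in[1/4,3/4]$, where $\sigma\in\{\pm1\}$.

By Hoeffding's inequality, with probability at least $1-2e^{-4}>0.9$ the average label is within $\Delta/D'$ of its mean. The gap is then at least $\Delta$, and the optimal action reveals $\sigma$. So the algorithm identifies either sign with probability at least $2/3$.

The transitions do not depend on the labels, and the answers can be simulated from the labels of the at most $2MN$ states shown. We have thus distinguished two coins, whose means differ by $4\Delta/D'$, from $2MN$ tosses. Pinsker's inequality gives $MN=\Omega(D^2/\Delta^2)$.

\textbf{Second Term:} Let the two actions pay $(\Delta,0)$ in one instance and $(0,\Delta)$ in the other. At least one query is needed, which settles the case $\kappa\Delta>1/4$. Otherwise use $u(x)=1/2+\kappa x$, clipped to $[0,1]$. This link lies in $\U_2(\kappa)$. It also lies in $\U_4(\kappa)$ if that class is nonempty, since then $\kappa\le1/(2G)$.

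Every answer has mean within $\kappa\Delta$ of $1/2$. By the chain rule, the two transcripts have KL divergence at most $22N\kappa^2\Delta^2$. Pinsker's inequality gives $N=\Omega((\kappa\Delta)^{-2})$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:gapfree}}

Use the smallest integer $M$ allowed by the theorem, and put $\eta=\varepsilon/304$. Inequality~\eqref{eq:k}, with $G=1$ and $\Delta=\varepsilon$, gives $\eta\ge k^{-q}$. Let $d=SAH$. Identify each suffix with its incidence vector in $\{0,1\}^d$, so that $f(\tau)=\langle r,\tau\rangle$ for some $r\in[0,1]^d$. Add a dummy state $s_{H+1}=\bot$. We allow failure probability $\delta/3$ each for exploration, for the tests and for planning, and argue on the event that none fails.

\textbf{Step 1: Exploration.} Let $\zeta=\varepsilon/(16H^2S^2A)$. For each $(h,s,a)$, run the procedure of Lemma~\ref{lem:reach}, playing $a$ on arrival. Give it an episode budget that suffices for $\lceil\zeta^{-1}\log(6HS^2A/\delta)\rceil$ visits when $p_h(s)\ge\zeta$, with failure probability $\delta/(6SAH)$. With probability at least $1-\delta/3$, we observe every transition $(h,s,a,s')$ with $p_h(s)P_h(s'|s,a)\ge\zeta$.

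There are at most $HS^2A$ transitions. Under any policy, the trajectory is therefore a stitched one except with probability at most $\varepsilon/(16H)$.

\textbf{Step 2: Finding Representatives.} We construct polynomially many trajectories that represent all stitched ones. Let
\[
T=\lceil128d^3H^3/\eta^2\rceil,\qquad\eta'=\eta/(16dH),\qquad w_1=0\in\mathbb Z^d.
\]
In each round $t=1,\dots,T$, do the following.
\begin{enumerate}
\item Whenever some stitched suffix from $(h,s)$ has inner product $y$ with $w_t$, choose one such suffix $\omega_t(h,s,y)$. This is done by dynamic programming from $\omega_t(H+1,\bot,0)=\emptyset$.
\item For each observed transition $(h,s,a,s')$ and each defined $\omega_t(h+1,s',y)$, form the vector
\[
\xi=\big[(s,a)\text{ followed by }\omega_t(h+1,s',y)\big]-\omega_t\big(h,s,y+w_t(h,s,a)\big).
\]
Let $\Xi_t$ be the set of these vectors. Each is a difference of two stitched suffixes, with $\langle w_t,\xi\rangle=0$ and $\|\xi\|_2^2\le2H$.
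\item Compute $\mathcal B_t\subseteq\Xi_t$ with $|\mathcal B_t|\le d$ such that every member of $\Xi_t$ is a linear combination of $\mathcal B_t$ with coefficients in $[-2,2]$. This is a $2$-approximate barycentric spanner, which can be found in polynomial time \citep{awerbuch2008}.
\item For each $\xi\in\mathcal B_t$, test $\langle r,\xi\rangle$ with tolerance $\eta'$, using batches of size one. Call the answer $\sigma_{t,\xi}$. Set $w_{t+1}=w_t+\sum_{\xi\in\mathcal B_t}\sigma_{t,\xi}\,\xi$.
\end{enumerate}
Each update is orthogonal to $w_t$ and has squared norm at most $2Hd^2$. Hence $\|w_t\|_2\le d\sqrt{2HT}$ for all $t\le T+1$. The values $y$ are thus integers of polynomial magnitude, and every round takes polynomial time. Let $\mathcal W$ be the set of all complete trajectories $\omega_t(1,s,y)$ with $t\le T$. It has polynomial size.

Call $g\in[0,1]^d$ \emph{consistent} if $\sigma_{t,\xi}\langle g,\xi\rangle\ge-\eta'$ for all $t$ and all $\xi\in\mathcal B_t$. The true reward $r$ is consistent because the tests are valid.

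\begin{lemma}\label{lem:rep}
Let $g,g'$ be consistent. For every complete stitched trajectory $\tau$, there is one $\omega\in\mathcal W$ with both $|\langle g,\tau-\omega\rangle|\le\eta$ and $|\langle g',\tau-\omega\rangle|\le\eta$.
\end{lemma}
To prove it, let $F_t(g)=\sum_{\xi\in\mathcal B_t}|\langle g,\xi\rangle|$. Consistency gives $|\langle g,\xi\rangle|\le\sigma_{t,\xi}\langle g,\xi\rangle+2\eta'$. Summing, and using $\|g\|_2\le\sqrt d$,
\[
\frac1T\sum_{t=1}^TF_t(g)\le\frac{\langle g,w_{T+1}\rangle}T+2d\eta'\le d^{3/2}\sqrt{\frac{2H}T}+2d\eta'\le\frac\eta{4H}.
\]
The same holds for $g'$, so some round $t$ has $F_t(g)+F_t(g')\le\eta/(2H)$. By the spanner property, $|\langle g,\xi\rangle|$ and $|\langle g',\xi\rangle|$ are at most $\eta/H$ for all $\xi\in\Xi_t$.

Given $\tau$, put $\omega^h=\omega_t(h,s_h,\langle w_t,\tau_{h:H}\rangle)$ and $\omega^{H+1}=\emptyset$. Each vector $\tau_{h:h}+\omega^{h+1}-\omega^h$ belongs to $\Xi_t$, and these $H$ vectors sum to $\tau-\omega^1$. Taking $\omega=\omega^1$ proves the lemma.

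\textbf{Step 3: Fitting a Reward.} Run $\mathsf{Locate}(\mathcal W,\eta)$ to obtain $\tau^\pm$ and $z$. All its marks are stitched suffixes. Write $R(g)=\langle g,\tau^+-\tau^-\rangle$. Let $\hat r$ solve the linear program that maximizes $R(g)$ over consistent $g$ satisfying
\[
|\langle g,\omega-\tau^-\rangle-z(\omega)R(g)|\le17\eta\qquad\text{for all }\omega\in\mathcal W.
\]
The vector $0$ is feasible, and $r$ is feasible by Lemma~\ref{lem:locate}. So some $\lambda\in[0,1]$ satisfies $\lambda R(\hat r)=\max\{R(r),0\}$. Since $R(r)\ge-2\eta$, we have $|R(r)-\lambda R(\hat r)|\le2\eta$.

For a complete stitched $\tau$, apply Lemma~\ref{lem:rep} to $r$ and $\hat r$. The resulting $\omega$ satisfies $|\langle g,\tau-\tau^-\rangle-z(\omega)R(g)|\le18\eta$ for both $g=r$ and $g=\hat r$. Consequently,
\[
|\langle r-\lambda\hat r,\tau-\tau^-\rangle|\le18\eta+18\eta+2\eta=\varepsilon/8.
\]
For any other trajectory the left side is at most $2H$. Let $V^\pi(g)$ be the expected total reward of $\pi$ under $g$, and put $b=\langle r-\lambda\hat r,\tau^-\rangle$. By Step 1, every policy satisfies
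\begin{equation}\label{eq:affine}
|V^\pi(r)-\lambda V^\pi(\hat r)-b|\le\frac\varepsilon8+2H\cdot\frac\varepsilon{16H}=\frac\varepsilon4.
\end{equation}

\textbf{Step 4: Planning.} Run Q-learning with the known reward $\hat r$ for $\tO(H^5SA/\varepsilon^2)$ episodes, and let $\hat\pi$ be the uniform mixture of the policies it plays. By its regret bound and Azuma's inequality, $\hat\pi$ is $\varepsilon/2$-optimal for $\hat r$. For every policy $\pi$, inequality~\eqref{eq:affine} and $\lambda\in[0,1]$ give
\[
V^\pi(r)-V^{\hat\pi}(r)\le\lambda\big(V^\pi(\hat r)-V^{\hat\pi}(\hat r)\big)+\frac\varepsilon2\le\varepsilon.
\]
All four steps use polynomial time and polynomially many episodes and tests. Every tolerance is inverse polynomial, so by~\eqref{eq:cost} the number of queries is polynomial as well. \hfill$\square$

\end{document}
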